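# An elementary proof of the Lu–Budhiraja theorem on confidence regions for stochastic variational inequalities

Claude

*Autonomous unpublished manuscript*

Lu and Budhiraja constructed asymptotically exact confidence regions for the solution of a stochastic variational inequality over a polyhedron, using a single sample average approximation. Their proof relies on a nonsmooth implicit function theorem, a central limit theorem and a delta theorem in a Banach space, large deviations bounds, and a description of the faces of the normal manifold. We prove their theorem, for the same estimator, without any of these tools. An algebraic identity shows that their statistic is an average of independent random vectors plus two small terms, so the ordinary central limit theorem suffices. We retain their assumptions of smoothness, finite second moments, an invertible linearized normal map and a nonsingular covariance matrix. Their exponential moment assumption, and two of their five conditions on the tuning sequence, turn out to be unnecessary.

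*Key words:* stochastic variational inequalities; sample average approximation; normal map; confidence regions

*MSC2020 Subject Classification:* Primary: 90C33; Secondary: 90C15, 62F25

## 1. Introduction.

This paper gives a short proof of the main theorem of Lu and Budhiraja [9]. The data of the problem are a polyhedron

$$S=\{x\in\mathbb R^n\mid \langle a_i,x\rangle\le b_i,\ i=1,\dots,m\},$$

an open set $O\subset\mathbb R^n$, a random vector $\xi$ with values in a closed set $\Xi\subset\mathbb R^d$, and a measurable map $F:O\times\Xi\to\mathbb R^n$ with mean $f_0(x)=E[F(x,\xi)]$. Writing $N_S(x)$ for the normal cone, the stochastic variational inequality asks for $x\in S\cap O$ with

$$0\in f_0(x)+N_S(x).\tag{1}$$

Given independent copies $\xi^1,\xi^2,\dots$ of $\xi$, its sample average approximation (SAA) is

$$0\in f_N(x)+N_S(x),\qquad f_N(x)=N^{-1}\sum_{i=1}^N F(x,\xi^i).\tag{2}$$

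Consistency of SAA solutions was studied by King and Rockafellar [5] and by Gürkan, Özge and Robinson [4], and [5] also identified their limit law. Demir [2] derived confidence regions from such a law. These regions involve a derivative of the projector onto $S$ at an unknown point, and that derivative varies discontinuously with the point. Lu and Budhiraja [9] estimated it by a weighted average of derivatives at nearby points, and proved that the resulting regions are asymptotically exact.

Their argument has three parts. First, Robinson's sensitivity theorem [14], a central limit theorem in a space of $C^1$ functions and a functional delta theorem give the limit law of the SAA solutions. Second, a classification of the cells of the normal manifold describes the derivatives being averaged. Third, uniform large deviations bounds control the weights.

The closest simplifications we know of are due to Lu, and both change the estimator. In [7] the average is replaced by one of its terms, and exponential moments are still assumed (see the account in [6, Section 2]). In [8] a symmetry property of piecewise affine maps leads to another statistic, for which tightness can take the place of large deviations. That proof starts from the limit law established in [9], so it includes the whole first part above.

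The proof given here does not pass through the limit law of the SAA solutions. Subtracting the equations satisfied by the true solution $x_0$ and by the SAA solution shows that the statistic of [9] equals $f_0(x_0)-f_N(x_0)$ plus two error terms; see (13). To discard these terms we only need the SAA error to be of order $N^{-1/2}$. One use of the contraction principle gives this rate, along with existence and local uniqueness. The classification of cells is replaced by the observation that a nonpositive affine function on a relatively open convex set vanishes everywhere or nowhere. We take for granted only elementary convexity and calculus, the contraction principle, and the classical limit theorems in $\mathbb R^n$.

Several ingredients are borrowed. The estimator, and the comparison of weights in Lemma 5.2, come from [9]. The contraction is the device behind Robinson's implicit function theorems [11, 12]. Reducing an estimating equation to its value at the true parameter is standard in smooth problems [16, Chapter 5]. For variational inclusions whose solution map is smooth, which is not assumed here, see Davis, Drusvyatskiy and Jiang [1, Section 3].

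Section 2 recalls the normal map, and Section 3 states the theorem. Section 4 records the probabilistic facts we need, and Section 5 contains the proof. Section 6 obtains the limit theorems for the estimators of [7, 8] from the same identity. Two known lemmas are proved in the appendices, so that the paper is self-contained.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\Pi_D$ for the Euclidean projector onto a closed convex set $D$, and $\operatorname{ri}D$ for the relative interior of $D$. The arrow $\Rightarrow$ denotes convergence in distribution, and $Y_N=O_p(\epsilon_N)$ means that $Y_N/\epsilon_N$ is bounded in probability. Results of [9] are cited from its version numbered by section.

## 2. Preliminaries.

This section collects standard facts about projections onto polyhedra. We will use the following principle several times.

**(A)** *An affine function that attains its maximum over a convex set at a relative interior point is constant on that set.*

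### 2.1 The normal map and normal manifold.

Both notions are due to Robinson [13]. The normal map of $f:O\to\mathbb R^n$ is

$$f_S(z)=f(\Pi_S(z))+z-\Pi_S(z),\qquad z\in\Pi_S^{-1}(O).$$

Since $x=\Pi_S(z)$ exactly when $x\in S$ and $z-x\in N_S(x)$, the relations $x=\Pi_S(z)$ and $z=x-f(x)$ match the zeros of $f_S$ with the solutions of $0\in f(x)+N_S(x)$. In particular, (2) is equivalent to

$$(f_N)_S(z)=0.\tag{3}$$

The tangent cone at $x\in S$ is

$$T_S(x)=\{u\mid\langle a_i,u\rangle\le0\text{ whenever }\langle a_i,x\rangle=b_i\},$$

and $N_S(x)$ is its polar. Let $G$ be a nonempty face of $S$. By (A), the same constraints are active at all points of $\operatorname{ri}G$, so these points share a normal cone $N_S(\operatorname{ri}G)$. The polyhedra $G+N_S(\operatorname{ri}G)$ are the *$n$-cells* of the normal manifold, and their nonempty faces are its *cells*. Thus there are finitely many cells, and a nonempty face of a cell is a cell. We need two further properties.

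(i) *The $n$-cells cover $\mathbb R^n$.* Indeed, $z\in G+N_S(\operatorname{ri}G)$ for the face $G$ with $\Pi_S(z)\in\operatorname{ri}G$.

(ii) *The projector $\Pi_S$ is affine on each cell.* Indeed, let $x\in G$ and $y\in N_S(\operatorname{ri}G)$. The function $\langle y,\cdot\rangle$ attains its maximum over $S$ on $\operatorname{ri}G$, hence by (A) on all of $G$. So $x$ is the projection of $x+y$ both onto $S$ and onto the affine hull of $G$.

### 2.2 Linearization.

The critical cone at $z\in\mathbb R^n$ is

$$K(z)=T_S(\Pi_S(z))\cap\{z-\Pi_S(z)\}^\perp .$$

The first lemma below appears in [12, Corollary 4.5] and [10, Lemma 5]. The second is a standard property of piecewise linear maps; see [15]. They are proved in Appendices A and B.

**Lemma 2.1** *For each $z\in\mathbb R^n$ and all $h$ in a neighborhood of $0$,*

$$\Pi_S(z+h)=\Pi_S(z)+\Pi_{K(z)}(h).\tag{4}$$

Hence the B-derivative (directional derivative) $d\Pi_S(z)$ equals $\Pi_{K(z)}$.

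**Lemma 2.2** *Let $K\subset\mathbb R^n$ be a polyhedral convex cone and $L$ an $n\times n$ matrix. If the normal map $L_K(h)=L\Pi_K(h)+h-\Pi_K(h)$ is a bijection of $\mathbb R^n$, then its inverse is Lipschitz.*

## 3. Main result.

We work under the first three of the four assumptions of [9].

**Assumption 3.1** For almost every value of $\xi$, the map $F(\cdot,\xi)$ is of class $C^1$ on $O$ and satisfies

$$\|F(x,\xi)-F(x',\xi)\|+\|d_xF(x,\xi)-d_xF(x',\xi)\|\le c(\xi)\|x-x'\|,\qquad x,x'\in O.$$

The variable $c(\xi)$ is square integrable, and so are $F(x,\xi)$ and $d_xF(x,\xi)$ for each $x\in O$.

Writing the Lipschitz constant as a function of $\xi$ is no restriction, since the least such constant is a supremum of countably many difference quotients. By dominated convergence, $f_0$ is differentiable with $df_0(x)=E[d_xF(x,\xi)]$.

**Assumption 3.2** The point $x_0\in S\cap O$ solves (1). With $z_0=x_0-f_0(x_0)$, $L=df_0(x_0)$ and $K=K(z_0)$, the map $L_K$ is a homeomorphism of $\mathbb R^n$.

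**Assumption 3.3** The covariance matrix $\Sigma_0$ of $F(x_0,\xi)$ is nonsingular.

We now recall the estimator of [9]. Fix a sequence $g$ with

$$g(N)>0,\qquad g(N)\to\infty,\qquad g(N)/\sqrt N\to0.\tag{5}$$

Fix any norm $|\cdot|$ on $\mathbb R^n$, and let $d(z,D)$ be the distance from $z$ to $D$ in that norm. For each cell $D$, let $\Psi_D$ be the value of $d\Pi_S$ on $\operatorname{ri}D$. Lemma 5.1 below shows that this is well defined. Put

$$
w_D(z)=\begin{cases}\big(1/g(N)-d(z,D)\big)^{\dim D}&\text{if } d(z,D)<1/g(N),\\ 0&\text{otherwise,}\end{cases}
\qquad
\Lambda_N(z)(h)=\frac{\sum_D w_D(z)\Psi_D(h)}{\sum_D w_D(z)},\tag{6}
$$

where the sums run over all cells. The denominator is positive because some cell contains $z$. As in [9, Section 6.1], a distant cell has weight zero even if its dimension is zero. Finally, for $z\in\Pi_S^{-1}(O)$, let

$$\Phi_N(z)(h)=df_N(\Pi_S(z))\,\Lambda_N(z)(h)+h-\Lambda_N(z)(h).\tag{7}$$

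These are the functions defined in equations (34) and (44) of [9].

**Theorem 3.1** *Let Assumptions 3.1 and 3.2 hold, and let $g$ satisfy (5). There are $r>0$ and random vectors $z_N$ such that, almost surely, $z_N\to z_0$ and, for all large $N$, $z_N$ is the unique solution of (3) with $\|z-z_0\|\le r$. They satisfy*

$$\sqrt N\,\Phi_N(z_N)(z_N-z_0)=-\sqrt N\,\big(f_N(x_0)-f_0(x_0)\big)+O_p(1/g(N)).\tag{8}$$

*Let $x_N=\Pi_S(z_N)$, and let $\Sigma_N$ be the sample covariance matrix of $F(x_N,\xi^1),\dots,F(x_N,\xi^N)$. If Assumption 3.3 also holds, then*

$$\sqrt N\,\Sigma_N^{-1/2}\,\Phi_N(z_N)(z_N-z_0)\Rightarrow\mathcal N(0,I_n).\tag{9}$$

The proof is completed in Section 5.3. Events of vanishing probability do not affect (8) or (9). It is therefore immaterial how $z_N$ is defined when (3) has no unique solution in the ball, or how $\Sigma_N^{-1/2}$ is defined when $\Sigma_N$ is singular. By uniqueness, $z_N$ almost surely agrees for large $N$ with the SAA solution used in [9].

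Let $\chi_n^2(\alpha)$ be the upper $\alpha$ quantile of the $\chi^2$ law with $n$ degrees of freedom. By (9), the region

$$\big\{z\in\mathbb R^n\ \big|\ N\|\Sigma_N^{-1/2}\Phi_N(z_N)(z_N-z)\|^2\le\chi^2_n(\alpha)\big\}$$

contains $z_0$ with probability tending to $1-\alpha$.

Statement (9) is [9, Theorem 3.1]. There it is proved under additional conditions on moment generating functions (Assumption 3.4 of [9]) and two growth conditions on $g$ beyond (5).

## 4. Probability background.

Throughout this section Assumptions 3.1 and 3.2 are in force. Our estimates depend on the sample through three quantities:

$$e_N=f_N(x_0)-f_0(x_0),\qquad \delta_N=\|df_N(x_0)-L\|,\qquad c_N=\Big(N^{-1}\sum_{i=1}^Nc(\xi^i)^2\Big)^{1/2}.$$

With $\bar c=(E[c(\xi)^2])^{1/2}$, the strong law of large numbers and the central limit theorem give

$$(e_N,\delta_N,c_N)\to(0,0,\bar c)\ \text{ almost surely},\qquad \sqrt N\,e_N\Rightarrow\mathcal N(0,\Sigma_0).\tag{10}$$

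Outside a null set, which we discard, $f_N$ and $df_N$ are Lipschitz on $O$ with constant $N^{-1}\sum_i c(\xi^i)\le c_N$. In particular, $\|df_N(x)\|\le c_N$ on $O$.

The consistency of $\Sigma_N$ (compare [8, Lemma 3.6]) also needs the strong law only at the point $x_0$.

**Lemma 4.1** *If $x_N\to x_0$ almost surely, then $\Sigma_N\to\Sigma_0$ almost surely.*

**Proof.** Fix a unit vector $v$, and let $s_N(x)$ be the sample standard deviation of the numbers $\langle v,F(x,\xi^i)\rangle$, $i\le N$. Centering is an orthogonal projection in $\mathbb R^N$, so the triangle inequality gives

$$|s_N(x_N)-s_N(x_0)|\le\sqrt{N/(N-1)}\;c_N\|x_N-x_0\|\to0 .$$

By the strong law, $s_N(x_0)^2\to v^T\Sigma_0v$. Hence $v^T\Sigma_Nv=s_N(x_N)^2\to v^T\Sigma_0v$ almost surely, and polarization finishes the proof. $\square$

## 5. Methodology.

This section bounds the SAA error, then bounds the error in $\Lambda_N$, and finally inserts both bounds into an identity for $\Phi_N$.

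### 5.1 Existence and rate of convergence of SAA solutions.

Let $\lambda$ be a Lipschitz constant of $L_K^{-1}$, as provided by Lemma 2.2. Choose $r>0$ so small that $\lambda\bar c\,r<1/2$, that the ball $B=\{h\mid\|h\|\le r\}$ satisfies $x_0+B\subset O$, and that (4) holds at $z_0$ for all $h\in B$. By (10), almost surely the event

$$A_N=\{\lambda(\delta_N+c_Nr)\le 1/2,\ \ \lambda\|e_N\|\le r/2\}$$

occurs for all large $N$.

**Proposition 5.1** *Let Assumptions 3.1 and 3.2 hold. On $A_N$, equation (3) has exactly one solution $z_N$ in $z_0+B$, and*

$$\|z_N-z_0\|\le2\lambda\|e_N\|.\tag{11}$$

**Proof.** For $u\in B$ put $R(u)=f_N(x_0+u)-f_0(x_0)-Lu$. Then $R(0)=e_N$, and $\|dR(u)\|\le\delta_N+c_Nr\le1/(2\lambda)$ on $B$. The projector $\Pi_K$ is nonexpansive and maps $B$ into $B$. By (4) and the equality $z_0-x_0=-f_0(x_0)$,

$$(f_N)_S(z_0+h)=L_K(h)+R(\Pi_K(h)),\qquad h\in B.$$

So $z_0+h$ solves (3) exactly when $h$ is a fixed point of

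$$H(h)=L_K^{-1}\big(-R(\Pi_K(h))\big).$$

The map $H$ is Lipschitz on $B$ with constant $1/2$, and $\|H(0)\|\le\lambda\|e_N\|\le r/2$ because $L_K^{-1}(0)=0$. It is therefore a contraction of $B$ into itself. Its unique fixed point satisfies $\|h\|\le\lambda\|e_N\|+\|h\|/2$, which is (11). $\square$

On $A_N$ the vector $z_N$ is measurable, being a limit of fixed point iterates. Off $A_N$ we set $z_N=z_0$, so that (11) holds everywhere.

### 5.2 Approximation of the B-derivative of the projector.

Both lemmas in this subsection are deterministic. The first is obtained in [9, Theorem 5.2] from a description of all faces of the $n$-cells. It follows directly from (A).

**Lemma 5.1** *For each cell $D$, the cone $K(z)$, and hence $d\Pi_S(z)$, is the same for all $z\in\operatorname{ri}D$.*

**Proof.** By (A), a nonpositive affine function on $\operatorname{ri}D$ vanishes everywhere or nowhere on that set. Since $\Pi_S$ is affine on $D$, this applies to each function $z\mapsto\langle a_i,\Pi_S(z)\rangle-b_i$. So $T_S(\Pi_S(z))$ is a fixed cone $T$ for $z\in\operatorname{ri}D$. It then applies, for each $u\in T$, to the function $z\mapsto\langle z-\Pi_S(z),u\rangle$, which is nonpositive because $z-\Pi_S(z)$ lies in the polar of $T$. Thus whether $u$ belongs to $K(z)$ does not depend on $z$. $\square$

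Let $q$ be the number of cells. Choose $\gamma\in(0,1]$ such that $d(z_0,D)\ge2\gamma$ for every cell $D$ not containing $z_0$.

**Lemma 5.2** *Write $t=1/g(N)$ and $K=K(z_0)$. If $t\le\gamma$ and $|z-z_0|\le t/2$, then*

$$\|\Lambda_N(z)(h)-\Pi_K(h)\|\le2^{n+1}q\,t\,\|h\|\qquad\text{for all }h\in\mathbb R^n.\tag{12}$$

**Proof.** A cell not containing $z_0$ is at distance more than $t$ from $z$, and has weight zero. A cell $D$ containing $z_0$ is at distance at most $t/2$, so its weight lies between $(t/2)^{\dim D}$ and $t^{\dim D}$.

Let $k$ be the least dimension of a cell containing $z_0$, and let $D$ be any such cell of dimension $k$. Then $z_0\in\operatorname{ri}D$, since otherwise $z_0$ would lie in a proper face of $D$, which is a cell of lower dimension. Hence $\Psi_D=\Pi_K$, and $D$ contributes no error.

The total weight is at least $(t/2)^k$, while each remaining cell has weight at most $t^{k+1}$. Each remaining cell therefore carries a fraction at most $2^nt$ of the total. For such a cell $D'$ we have $\|\Psi_{D'}(h)-\Pi_K(h)\|\le2\|h\|$, as both maps are projectors onto cones. Summing over these cells gives (12). $\square$

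### 5.3 The limit theorem.

**Proof of Theorem 3.1.** The assertions about existence, uniqueness and almost sure convergence follow from Proposition 5.1 and (10). Write

$$h_N=z_N-z_0,\qquad u_N=x_N-x_0,\qquad J_N=df_N(x_N).$$

By (10) and (11), $h_N=O_p(N^{-1/2})$. By (4), $u_N=\Pi_K(h_N)$, so $\|u_N\|\le\|h_N\|\le r$.

On $A_N$ we have $z_N=x_N-f_N(x_N)$. Subtracting $z_0=x_0-f_0(x_0)$ gives

$$h_N-u_N=-e_N+f_N(x_0)-f_N(x_N).$$

Substituting this into (7), we obtain the identity

$$\Phi_N(z_N)(h_N)=-e_N+\big[f_N(x_0)-f_N(x_N)+J_Nu_N\big]+(J_N-I_n)\big[\Lambda_N(z_N)(h_N)-u_N\big].\tag{13}$$

The first bracket equals $\int_0^1[J_N-df_N(x_0+su_N)]u_N\,ds$, so its norm is at most $c_N\|h_N\|^2$. For the second, (5) shows that $1/g(N)\le\gamma$ for large $N$ and that $g(N)|h_N|\to0$ in probability. So Lemma 5.2 applies at $z=z_N$ with probability tending to one. Since $u_N=\Pi_K(h_N)$, $\|J_N\|\le c_N$ and $P(A_N)\to1$, we conclude that

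$$\|\Phi_N(z_N)(h_N)+e_N\|\le c_N\|h_N\|^2+2^{n+1}q\,(c_N+1)\frac{\|h_N\|}{g(N)}$$

with probability tending to one. After multiplication by $\sqrt N$, the right side is $O_p(N^{-1/2})+O_p(1/g(N))$, which is $O_p(1/g(N))$ by (5). This proves (8).

By (8), (10) and the symmetry of the normal law, $\sqrt N\,\Phi_N(z_N)(h_N)\Rightarrow\mathcal N(0,\Sigma_0)$. Under Assumption 3.3, Lemma 4.1 shows that, almost surely, $\Sigma_N$ is nonsingular for large $N$ and $\Sigma_N^{-1/2}\to\Sigma_0^{-1/2}$. Slutsky's theorem now gives (9). $\square$

## 6. Application to related estimators.

Identity (13) does not depend on how $\Lambda_N$ is defined. For the estimators of [7] and [8], its last term vanishes with probability tending to one.

**Corollary 6.1** *Under the hypotheses of Theorem 3.1, its conclusions remain true, with remainder $O_p(N^{-1/2})$ in (8), if $\Lambda_N(z)(h)$ in (7) is replaced by either of the following:*

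*(a) $\Psi_D(h)$, where $D$ has the least dimension among the cells with $d(z,D)\le1/g(N)$, ties being broken by a fixed ordering;*

*(b) $-d\Pi_S(z)(-h)$.*

**Proof.** It suffices to show that $\Lambda_N(z_N)(h_N)=u_N$ with probability tending to one.

(a) Suppose that the hypotheses of Lemma 5.2 hold at $z=z_N$. Its proof shows that the cells within distance $1/g(N)$ of $z_N$ are exactly those containing $z_0$, and that those of least dimension have $\Psi_D=\Pi_K$. Thus $\Psi_D(h_N)=u_N$.

(b) By (4) at $z_0$, we have $\Pi_S(z_N-sh_N)=x_0+(1-s)u_N$ for $0\le s\le1$. Differentiating at $s=0$ gives $-d\Pi_S(z_N)(-h_N)=u_N$. $\square$

Part (a) is the weak convergence theorem of [7], as stated in [6, Theorem 2], now without exponential moments. In part (b), $\Phi_N(z_N)(z_N-z_0)$ becomes $-d(f_N)_S(z_N)(z_0-z_N)$, and we recover the limit law in [8, Theorem 3.3]. The equality used to prove (b) is a case of Lu's symmetry property [8, Theorem 2.2].

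## Appendix A. Proof of Lemma 2.1.

This is a form of the usual reduction argument for polyhedra; compare [3, Section 2E]. Put

$$x=\Pi_S(z),\qquad y=z-x,\qquad u=\Pi_{K(z)}(h),\qquad w=h-u.$$

As $K(z)$ is a closed convex cone, $w$ lies in its polar and is orthogonal to $u$. In particular, $\|u\|\le\|h\|$ and $\|w\|\le\|h\|$. Since $u\in T_S(x)$, the point $x+u$ satisfies the constraints active at $x$. It satisfies the others when $h$ is small, so then $x+u\in S$.

Let $v_1,\dots,v_l$ generate the cone $T_S(x)$, and note that $\langle y,v_j\rangle\le0$ for each $j$. If $\langle y,v_j\rangle=0$, then $v_j\in K(z)$, and so $\langle y+w,v_j\rangle\le0$. If $\langle y,v_j\rangle<0$, the same inequality holds when $h$ is small. Because $S-x\subset T_S(x)$ and $u$ is orthogonal to both $y$ and $w$, it follows that

$$\langle y+w,\ s-(x+u)\rangle=\langle y+w,\ s-x\rangle\le0\qquad\text{for all }s\in S.$$

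Since $z+h=(x+u)+(y+w)$, this says that $\Pi_S(z+h)=x+u$. $\square$

## Appendix B. Proof of Lemma 2.2.

Apply properties (i) and (ii) of Section 2.1 with $K$ in place of $S$. The $n$-cells of $K$ are polyhedral cones covering $\mathbb R^n$, and on each such cone $D$ the map $L_K$ agrees with a linear map $M_D$. Being injective on $D$, the map $M_D$ is injective on its linear span $D-D$. Hence $L_K^{-1}$ agrees with a linear map on the polyhedral cone $M_D(D)$, and has a Lipschitz constant $\lambda_D$ there.

The finitely many cones $M_D(D)$ cover $\mathbb R^n$ because $L_K$ is onto. Every line segment can therefore be cut into finitely many subsegments, each contained in one of them. Adding the estimates along the segment shows that $L_K^{-1}$ is Lipschitz with constant $\max_D\lambda_D$. $\square$
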